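# Value, Equilibrium, and Learning in Repeated Games with Hidden State

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated games whose population mixes copies of a learning algorithm, probabilistic automata with hidden state, and arbitrary agents. Such a population induces a stochastic game with a hidden state, and games of this kind can fail to have a long-run value. Our main theorem shows that every finite zero-sum stochastic game that passes the classical ergodicity test has a uniform value under *arbitrary private signals*, provided that payoffs are observed. The rate of convergence is explicit and independent of the signals. We deduce a folk theorem for any number of players. We then give one algorithm that achieves targeted optimality, safety, and convergence to equilibrium payoffs, without knowing which agents are automata or how large they are.

## 1. Introduction

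A learner in a repeated game is usually judged by what it achieves against several kinds of opponent. The algorithm CMLeS (Chakraborty & Stone, 2010) is designed to reach equilibrium against its own copies, to best respond to agents that react to the last $K$ joint actions, and to secure the maximin payoff otherwise. Its authors set aside opponents that depend on the whole history, and opponents such as grim trigger that make mistakes irreversible. They leave mixed populations as an open problem.

Consider a mixed population whose predictable members are finite automata with private randomness. Their behavior can depend on the whole history, and nobody sees their state. Here it is not even clear what a learner should aim for. The remaining agents are playing a stochastic game with a hidden state. The average value of such a game can oscillate forever as the horizon grows (Ziliotto, 2016), and so can its equilibrium payoffs (Renault & Ziliotto, 2020).

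We show that this failure requires a simple obstruction: two disjoint sets of states, one of which each side can keep the state in. A game without this obstruction is called *ergodic*. We then give an algorithm, *Audited Cooperation* (ACo), that meets three goals with probability 1.

1. **Targeted optimality.** In every population, each copy earns at least what a player who knew the automata could guarantee from all sufficiently late histories. In an ergodic game, this is its exact security value.
2. **Safety.** Each copy earns at least its maximin payoff.
3. **Convergence.** If the game is ergodic and there are no arbitrary agents, the copies' average payoffs approach the set of weakly Pareto optimal equilibrium payoffs in the recurrent part of the game.

### 1.1. Related work

The three criteria descend from Bowling and Veloso (2001) and Powers and Shoham (2005). Vu et al. (2006) treat mixtures of copies and bounded-recall agents. In that work, as in R-max (Brafman & Tennenholtz, 2002), the relevant state is visible. Even-Dar et al. (2005) learn with a hidden state but no adversary. Liu et al. (2022) allow both, but assume episodic resets and informative observations. Baños (1968) and Megiddo (1980) showed that observing payoffs suffices to learn the value of an unknown matrix game. Corollary 4.4 extends their theorem to ergodic games with signals.

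A uniform value is known to exist when states and actions are observed (Mertens & Neyman, 1981), when there is one player (Rosenberg et al., 2002), and when a better informed player controls the evolution of information (Renault, 2012; Gensbittel et al., 2014). The closest results we know are those of Chatterjee et al. (2025; 2026). They treat blind games and games with public signals, under conditions that make *beliefs* forget the past, and they do not need observed payoffs. We need observed payoffs, but we allow private signals and assume nothing about beliefs. Our ergodicity condition is the known criterion for fully observed games (Akian et al., 2020).

Several of our tools are borrowed.

- Starting from the most favorable state goes back to the easy initial states of Thuijsman and Vrieze (1991).
- Choosing a record horizon is a standard subadditivity device (Karlsson, 2001).
- Proofs by betting follow Ville (1939).
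- Once the values are known to exist, our folk theorem follows the outline of Dutta (1995) and uses the steering rule of Blackwell (1956).
- Running a bandit algorithm on blocks of rounds is standard (Arora et al., 2012).
- Guessing a hidden state, and abandoning the guess when payoffs disappoint, appears in Feige et al. (2014).

### 1.2. Contributions

1. Every ergodic zero-sum game with observed payoffs has a uniform value (Theorem 3.1). Both sides may control the state, and both may hold private information. This is the main result.
2. With $N$ states, joint action set $A$, and smallest positive transition probability $\lambda$, a horizon of $(6|A|/\lambda)^{10N/\epsilon}$ determines that value to within $\epsilon$. Both players have $\epsilon$-optimal strategies that erase their memory after each such horizon.
3. Ergodic games with public signals satisfy a folk theorem for any number of players (Theorem 3.4).
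4. ACo meets the three goals with the stage game as its only input (Theorems 4.2 and 4.3).

Section 2 gives definitions. Section 3 establishes values and equilibria, and Section 4 presents the algorithm. Section 5 tests the hypotheses on examples, and Section 6 concludes.

## 2. Background and Concepts

A matrix game is repeated forever by $n$ agents. Each has finitely many actions, including two labeled $0$ and $1$. Payoffs $u_i$ lie in $[0,1]$, and all actions are public.

Some agents are *automata*. We merge them into one *machine* with a finite state set $X$. In each round the machine draws a joint action $o\in O$ from a distribution that depends on its state. It then moves to a random new state, whose law depends on the old state and on all actions. An agent that recalls the last $K$ joint actions is a special case.

The other agents form the set $I$ of *players*, with joint action set $A$. A player is either a *copy* of the algorithm or *arbitrary*. Arbitrary players may know the machine and share private randomness. They do not see its state.

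The *belief* $b_s$ is the posterior law of the state after $s$ rounds, computed from the machine and the public history. It does not depend on the players' strategies.

Let $V^i_t(b)$ be the largest expected total payoff that $i$ can guarantee over $t$ rounds from belief $b$, when $i$ knows the machine and the other players collude. Put
$$w_i(b)=\limsup_{t\to\infty}V_t^i(b)/t .$$
No strategy guarantees a long-run average above $w_i(b)$. Expected payoffs are linear in $b$, so $V_t^i/t$ and $w_i$ are 1-Lipschitz in $\ell_1$. Also, $w_i$ is at least the maximin payoff of the matrix game.

**Definition 1.** *A nonempty set $D\subseteq X$ is a* dominion *of a coalition $S\subseteq I$ if, at each state of $D$, some joint action of $S$ keeps the next state in $D$ whatever the other players do. The game is* ergodic *if, for every $i\in I$, each dominion of $\{i\}$ meets each dominion of $I\setminus\{i\}$.*

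Ergodicity depends only on which transitions are possible. It holds if some player can reach every state from every state with positive probability, even against opponents who see the state. It also holds if some state is reached from everywhere with positive probability under every state-dependent choice of actions.

A number $g$ is the *uniform value* of a zero-sum game if, for every $\epsilon>0$, each side has one strategy that guarantees expected average $g$ up to $\epsilon$ at all large horizons. A vector $y$ is a *uniform equilibrium payoff* if, for every $\epsilon>0$, one profile is an $\epsilon$-Nash equilibrium with average payoff within $\epsilon$ of $y$ at all large horizons.

We use the bandit algorithm Exp3.P (Auer et al., 2002; Bubeck & Cesa-Bianchi, 2012, Chapter 3). Suppose there are $Q$ arms, $h$ pulls, and rewards in $[0,1]$. With probability at least $1-\delta$, its total reward falls short of the best arm's by at most $O(\sqrt{hQ\ln(Q/\delta)})$. The rewards of the arms at each pull may depend on the past.

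## 3. The Value of a Game with Hidden State

### 3.1. Overview

We work in a model more general than that of Section 2. A *zero-sum game with signals* has $N$ states and two sides, Max and Min, with a finite joint action set $A=A_1\times A_2$. Given the state and the joint action, a fixed lottery with finite support draws the next state, a payoff $r\in[0,1]$ to Max, and a signal for each side. Each side remembers its own actions, its own signals, and **all payoffs**.

The game is ergodic if each dominion of Max meets each dominion of Min. Let $\lambda$ be the smallest positive probability of moving from one given state to another (or the same) under a given joint action. Write
$$R_t=r_1+\dots+r_t,\qquad \kappa=N\ln(6|A|/\lambda).$$

We treat two protocols together.

- In the *two-player protocol*, each side is one player using mixed strategies. The signals are arbitrary.
- In the *team protocol*, both sides receive the same signal, which includes the joint action. One side, either Max or Min, is a team whose members randomize independently. In each round the team announces its mixed actions, and the other side chooses an action before seeing their outcome. Strategies depend on the public history and the current announcement.

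The $t$-round game from initial distribution $b$ has a value $V_t(b)$ for the total payoff. This follows from the minimax theorem in the first protocol and from backward induction in the second.

An *opening* of Max lets him choose how the game starts. In the two-player protocol, it is a joint distribution of the initial state and his pure strategy, whose outcome Min does not see. In the team protocol, it is an initial distribution together with a strategy. Let $U_t$ be the largest value of $\mathbb E R_t$ that an opening of Max guarantees. Define $W_t$ symmetrically from the openings of Min. Then $W_t\le V_t(b)\le U_t$ for all $b$.

**Observation 1.** *Fix an opening of Max. After any of her histories, Min can hold the conditional expected payoff of the next $s$ rounds to at most $U_s$.*

In the two-player protocol, the conditional law of the state and of Max's continuation strategy is again an opening. In the team protocol, Min plays optimally from the current belief. It follows that $U_{s+t}\le U_s+U_t$, and symmetrically $W_{s+t}\ge W_s+W_t$.

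**Theorem 3.1.** *In either protocol, an ergodic game satisfies*
$$\frac{U_t-W_t}{t}\le\frac{10\kappa}{\ln t}\qquad(t\ge2).$$
*It has a uniform value $g$, the same from every initial distribution, and $W_t/t\le g\le U_t/t$ for all $t$. In the two-player protocol, each side has a single $t$-round strategy that guarantees $g$ up to $10\kappa/\ln t$ from every state.*

**High-level idea.** An opening's guarantee is an average over initial states, so it may fail at each particular state. We convert it into a bound on the expectation of a *nonnegative* variable, the wealth of a gambler who bets against Max. Such a bound survives conditioning, and therefore spreads to a whole dominion of Max. Min has a similar dominion. At a common state both bounds hold, and this forces $U_t$ and $W_t$ together.

### 3.2. Betting against an opening

Fix $t$, and put $m=\lceil\sqrt t\rceil$ and $\gamma=U_t/t-t^{-1/2}$. Assume $\gamma\ge0$, and define
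$$\Lambda=\sum_{s=1}^m\frac{\gamma-r_s}{s+1}.$$

**Lemma 3.2.** *Max has an opening under which $\mathbb E e^\Lambda\le e$ against every strategy of Min.*

PROOF. Let $t^*$ maximize $U_s-s\gamma$ over $0\le s\le t$, where $U_0=0$. The maximum is at least $\sqrt t$, and $U_s-s\gamma\le s$. Hence $t^*\ge m$. Take an opening that guarantees $U_{t^*}$ in $t^*$ rounds.

Fix a strategy $\tau$ of Min, and let $\rho\le m$ be a stopping time of the payoff sequence. Min observes payoffs, so she can follow $\tau$ for $\rho$ rounds and then apply Observation 1. By the choice of $t^*$,
$$U_{t^*}\le\mathbb E[R_\rho+U_{t^*-\rho}]\le \mathbb E[R_\rho-\rho\gamma]+U_{t^*}.$$
Thus, under $\tau$,
$$\mathbb E\sum_{s\le\rho}(\gamma-r_s)\le0.\tag{1}$$

Define the wealth $Z_s$ and the stake $Y_s$ by
$$Z_0=1,\qquad Y_s=\frac{Z_{s-1}}{s+1},\qquad Z_s=Z_{s-1}+Y_s(\gamma-r_s).$$
Since $|\gamma-r_s|\le1$, we have $0<Z_s\le Z_{s-1}\frac{s+2}{s+1}$. Therefore $Y_{s+1}\le Y_s$: *the stakes never increase*.

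The stake $Y_s$ is determined by $r_1,\dots,r_{s-1}$. So for each $y>0$, the count $\rho_y=\#\{s\le m:Y_s>y\}$ is a stopping time, and
$$Z_m-1=\int_0^\infty\sum_{s\le\rho_y}(\gamma-r_s)\,dy .$$
Inequality (1) gives $\mathbb E Z_m\le1$.

Finally, $Z_m=\prod_{s\le m}\big(1+\frac{\gamma-r_s}{s+1}\big)$, and $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$. Hence $\ln Z_m\ge\Lambda-\sum_s(s+1)^{-2}\ge\Lambda-1$. □

### 3.3. From one state to a dominion

**Lemma 3.3.** *Max has a dominion at each state of which some strategy ensures $\mathbb E e^\Lambda\le e^\kappa$ against every strategy of Min.*

PROOF. Let $f(x)=\inf_\sigma\sup_\tau\mathbb E_x^{\sigma,\tau}e^\Lambda$, for the game that starts at $x$. Under the opening of Lemma 3.2, some initial state $x$ has probability at least $1/N$. Conditioning on it gives $f(x)\le eN$.

Put $\theta=3|A|/\lambda$. We claim that at every state $x$, Max has an action $a_1$ such that
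$$f(x')\le\theta f(x)\quad\text{for every }a_2\text{ and every possible successor }x'\text{ under }(a_1,a_2).\tag{2}$$

Take $\sigma$ with $\sup_\tau\mathbb E_x^{\sigma,\tau}e^\Lambda\le(3/e)f(x)$. If Min is an announcing team, let $a_1$ be the reply of $\sigma$ to the uniform announcement. Otherwise let $a_1$ be a most likely first action of $\sigma$. Given $a_2$ and $x'$, Min can begin so that the event
$$H=\{\text{the first joint action is }(a_1,a_2)\text{ and the next state is }x'\}$$
has probability at least $\lambda/|A|$.

Let $\Lambda'=\sum_{s\le m}(\gamma-r_{s+1})/(s+1)$. The weights in $\Lambda$ and $\Lambda'$ differ by a total of
$$\frac12+\sum_{s=2}^m\Big(\frac1s-\frac1{s+1}\Big)+\frac1{m+1}=1,$$
so $\Lambda\ge\Lambda'-1$.

The supremum of $\mathbb E[e^{\Lambda'}\mid H]$ over Min's continuations is at least $f(x')$. Indeed, in the two-player protocol, Max's continuation given $H$ is a mixed strategy, and Min can answer it while ignoring the first round. In the team protocol, she answers the continuation after each public signal separately. Therefore
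$$(3/e)f(x)\ge(\lambda/|A|)\,e^{-1}f(x'),$$
which proves (2).

The sets $D_k=\{x:f(x)\le eN\theta^k\}$ are nonempty and increasing in $k\ge0$. Hence $D_k=D_{k+1}$ for some $k\le N-1$, and (2) makes this set a dominion. On it,
$$f\le eN\theta^{N-1}<(2\theta)^N=e^\kappa.\qquad\square$$

PROOF OF THEOREM 3.1. The inequality is trivial if $t<16$ or if $(U_t-W_t)/t\le2/\sqrt t$. Otherwise put $\gamma'=W_t/t+t^{-1/2}$, so that $0\le\gamma'<\gamma\le1$.

Apply Lemma 3.3 a second time, with the sides exchanged and payoff $1-r$. This gives a dominion of Min on which she ensures $\mathbb E e^{\Lambda^*}\le e^\kappa$, where
$$\Lambda^*=\sum_{s\le m}\frac{r_s-\gamma'}{s+1}.$$
By ergodicity, the two dominions share a state. Start there, and let the two strategies play each other. Jensen's inequality gives
$$(\gamma-\gamma')\sum_{s\le m}\frac1{s+1}=\mathbb E\Lambda+\mathbb E\Lambda^*\le2\kappa .$$
The sum is at least $\ln(\sqrt t/2)\ge\frac14\ln t$. Hence
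$$\frac{U_t-W_t}{t}\le\frac{8\kappa}{\ln t}+\frac2{\sqrt t}\le\frac{10\kappa}{\ln t}.$$

By subadditivity, $U_t/t$ converges to its infimum. Likewise $W_t/t$ converges to its supremum. The two limits are therefore one number $g$.

In the two-player protocol, apply the minimax theorem to the finite game that defines $W_t$. It gives Max one strategy that guarantees $W_t$ from every state. Likewise Min has one that concedes at most $U_t$ from every state. Repeating these strategies with fresh randomness, for large $t$, shows that $g$ is the uniform value. In the team protocol, each side instead repeats optimal $t$-round play from the current belief. □

### 3.4. Equilibria

Return to Section 2, and suppose that the game is ergodic. Theorem 3.1 gives two numbers for each player $i$.

- The *security value* $v_i$ arises when the other players act as one. In particular, $w_i(b)=v_i$ for every $b$.
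- The *minmax value* $\bar v_i$ arises when they form an announcing team. It is the level to which independent punishers can hold $i$.

Call a dominion of the empty coalition *closed*. A closed set is a dominion of every coalition, so any two closed sets meet. Hence there is a unique minimal closed set $C$, the recurrent part of the game. Let $F_t(b)\subset\mathbb R^I$ be the convex hull of the expected average payoffs of pure $t$-round profiles from $b$.

**Theorem 3.4.** *In an ergodic game, $F_t(b)$ converges to a compact convex set $F$, uniformly over beliefs on $C$. The set*
$$\mathcal E=\{y\in F:\ y_i\ge\bar v_i\text{ for all }i\}$$
*is nonempty. Each of its points is a uniform equilibrium payoff from every initial belief. From beliefs on $C$ there are no others.*

PROOF. *Feasibility.* For a unit vector $d$, let all the players act as one Max, with payoff $\langle d,u\rangle$ rescaled to $[0,1]$. Within $C$, the only dominion of the empty side Min is $C$ itself. By Theorem 3.1, the support functions of $F_t(b)$ converge uniformly in $d$ and in $b$ on $C$. This defines $F$.

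From an arbitrary belief, $\lceil\sqrt t\rceil$ rounds of uniform play put the state in $C$ with probability $1-o(1)$. The belief is then, on average, within $o(1)$ of a belief on $C$. So for every $b$, the support function of $F_t(b)$ is at least that of $F$ minus a uniform $o(1)$.

*Necessity and nonemptiness.* From a belief on $C$, an $\epsilon$-Nash equilibrium of the $t$-round game has its payoff in $F_t(b)$. It pays each $i$ at least $\bar v_i-\epsilon-o(1)$. So all limits of such payoffs, as $t\to\infty$ and $\epsilon\to0$, lie in $\mathcal E$. Every finite game has an equilibrium, so $\mathcal E$ is nonempty.

*Sufficiency.* Fix $y\in\mathcal E$ and $\eta\in(0,1)$. Choose $t$ so that two things hold from every belief. First, for each unit $d$, some pure $t$-round profile has expected average $z$ with $\langle d,y-z\rangle\le\eta$. Second, each $i$ can be held to an average of $\bar v_i+\eta$ over $t$ rounds.

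Play in blocks of $t$ rounds. Let $z_j$ be the realized average payoff vector of block $j$, and put $\Delta_k=\sum_{j\le k}(y-z_j)$. In block $k+1$, use the pure profile for the direction of $\Delta_k$. Since $\|\Delta_k\|\le k\sqrt n$,
$$\mathbb E\|\Delta_{k+1}\|^2\le\mathbb E\|\Delta_k\|^2+2\eta k\sqrt n+n.$$
Hence $\mathbb E\|\Delta_k\|^2\le\eta\sqrt n\,k^2+nk$. Apply this at $J=\lceil\eta^{-1/3}\rceil$ evenly spaced times. For large $k$,
$$\mathbb E\max_{j\le k}\|\Delta_j\|\le\sqrt n\,\lceil k/J\rceil+\sqrt{J(\eta\sqrt n\,k^2+nk)}=O(\eta^{1/3})\,k.\tag{3}$$

The profile is pure, so any deviation is seen at once. From then on, the others hold the deviator $i$ to $\bar v_i+\eta\le y_i+\eta$ in every block.

Over a large horizon $T$, the payoff without deviation is within $O(\eta^{1/3})T$ of $Ty$, by (3). Inequality (3) also bounds a deviator's surplus over $y_i$ before its first deviation. So its expected total is at most $T(y_i+O(\eta^{1/3}))$. Since $\eta$ is arbitrary, the claim follows. □

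## 4. Audited Cooperation (ACo)

### 4.1. Overview

ACo runs in epochs $T=1,2,\dots$, and epoch $T$ is cut off after $T$ rounds. Let $k$ be the largest integer with $k!\le\ln\ln\ln T$, and put
$$t=k!,\qquad \ell=(k-1)!,\qquad h=\lceil\sqrt T\rceil .$$
Until $k\ge3$, the copies simply play uniformly at random.

A *trial* consists of a *shuffle*, in which each copy plays uniformly for $\ell$ rounds, followed by a *block* of $t$ rounds. Strategies within a block look only at that block's history. To *run the bandit* is to start a fresh Exp3.P with $\delta=T^{-2}$. Its arms are the copy's pure block strategies, and its reward is the copy's average payoff in the block.

**Step 1 (Handshake).** Play $0$ for $t$ rounds and then play $1$. Any agent that does otherwise is marked forever. This adapts the self-recognition test of CMLeS.

**Step 2 (Survey).** Run $h$ trials with uniform play in the blocks. Form an estimated $t$-round game among the unmarked agents. In it, the marked agents act according to their empirical frequencies, given the block history and the current action of the unmarked agents. In this game compute:

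- each unmarked agent's average minmax value $\hat v_i$, and a punishing profile that enforces it;
- a mixture of at most $n+1$ pure profiles whose average payoff $\hat y$ maximizes $\min_i(\hat y_i-\hat v_i)$.

A fixed common rule handles ties and unseen histories.

**Step 3 (Audit).** For each unmarked $i$ in turn, run $h$ trials in which $i$ runs the bandit and the others punish it. Let $\alpha_i$ be the average block payoff that $i$ obtains.

**Step 4 (Cooperation).** Run batches of $h$ trials. Each batch uses the pure profiles of Step 2 in their proportions, up to rounding. If a copy's average block payoff in a batch is below $\alpha_i-1/k$, it runs the bandit in all remaining trials of the epoch.

An impostor can corrupt the survey, but it cannot make $\alpha_i$ too low. Among true copies, the audit sets levels that can all be met together.

### 4.2. Theoretical underpinnings

The next lemma and theorem do not assume ergodicity. Fix a copy $i$ and a level $\gamma\in[0,1]$, and put $G=\{b:w_i(b)\ge\gamma\}$. The *score* of a block is $1$ if the belief is outside $G$ at some time in the block, including its start. Otherwise the score is $i$'s average payoff in the block.

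**Lemma 4.1.** *For every $\epsilon>0$ and all large $t$, player $i$ has one mixed block strategy whose expected score is at least $\gamma-4\epsilon$, from every belief and against all strategies of the other players.*

PROOF. We may assume that $G$ is nonempty. Let $R_s$ be $i$'s total payoff, and put $G'=\{b:w_i(b)\ge\gamma-\epsilon\}$. Each $b\in G'$ has a horizon $q(b)$ with $V^i_{q(b)}(b)>q(b)(\gamma-2\epsilon)$. This condition is open and $G'$ is compact, so we may take $q$ bounded.

*A correct guess.* For $b\in G$, define $\sigma_b$ as follows. It computes beliefs $\beta_s$ as though the initial belief were $b$. While the computed belief $\beta$ lies in $G'$, it plays optimally for $q(\beta)$ rounds, and then repeats.

Suppose $b$ is the true initial belief. Each such stretch exceeds the rate $\gamma-3\epsilon$ by a bounded amount, whose conditional mean is at least $\epsilon$. Azuma's inequality and a union bound give a constant $B$, independent of $b$ and of the opponents, such that with probability at least $0.9$,
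$$R_s\ge s(\gamma-3\epsilon)-B\tag{4}$$
holds until $\beta_s$ first leaves $G'$.

*A nearly correct guess.* Suppose the true initial belief $\tilde b$ is within $\zeta$ of $b$ in total variation. Write
$$b=(1-\zeta)b'+\zeta b'',\qquad \tilde b=(1-\zeta)b'+\zeta b'''.$$
Under each of the two laws, the posterior weight of its second component is a nonnegative martingale starting at $\zeta$. It stays below $\epsilon/4$ except with probability $4\zeta/\epsilon$. The two laws of play differ by at most $\zeta$ in total variation.

When both weights are below $\epsilon/4$, the true and computed beliefs are within $\epsilon$ in $\ell_1$. Then $b_s\in G$ implies $\beta_s\in G'$. So for small $\zeta$, with probability at least $1/2$, inequality (4) holds for as long as the true belief stays in $G$.

*Guessing.* Take a $\zeta$-net of $G$ with $J$ points. Pick $b$ uniformly from it, and follow $\sigma_b$ until (4), counted from the pick, fails. Then pick again.

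A pick made while the belief is in $G$ has probability at least $1/(2J)$ of surviving for as long as the belief stays there. So the expected number of picks before the belief first leaves $G$ is at most $2J$. Each pick falls short of the rate $\gamma-3\epsilon$ by at most $B+1$. The expected score is therefore at least $\gamma-3\epsilon-2J(B+1)/t$. □

**Theorem 4.2.** *In every population and for every machine, each copy $i$ of ACo satisfies, with probability 1,*
$$\liminf_{s\to\infty}\ (\text{average payoff of }i\text{ in rounds }1,\dots,s)\ \ge\ \liminf_{s\to\infty}w_i(b_s).$$
*The right side is at least the maximin payoff. In an ergodic game it equals $v_i$, and no strategy guarantees more.*

PROOF. Fix rational $\gamma\in[0,1]$ and $\epsilon>0$. We may generate play without the hidden state, by drawing each action of the machine from its law under the current belief. Before each block of a bandit run, draw independently for each arm the outcome that the block would have, given the past. The chosen arm's outcome is the one that occurs. This construction preserves the law of play.

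Imagine feeding the bandit scores instead of payoffs. There are $T^{o(1)}$ arms. By Lemma 4.1, Azuma's inequality, and the Exp3.P bound, a run of $j$ blocks has total score at least
$$j(\gamma-4\epsilon)-T^{o(1)}\sqrt j,$$
except with probability $O(T^{-2})$. The imagined run coincides with the real one for as long as the belief stays in $G$. By the Borel–Cantelli lemma, the bound holds for real payoffs in all but finitely many of the epochs during which the belief stays in $G$.

In such an epoch, $\alpha_i\ge\gamma-4\epsilon-o(1)$. Every passed batch has average block payoff at least $\alpha_i-1/k$. The blocks of a bandit run in Step 4 fall short of the rate $\gamma-4\epsilon$ by $o(T)$ in total. What remains is Steps 1–3, the shuffles, one failed batch, and one unfinished batch or trial. These take $o(T)$ rounds. So the epoch average is eventually at least $\gamma-5\epsilon$.

If $\liminf_s w_i(b_s)>\gamma$, the belief stays in $G$ in all late epochs. Each epoch is a vanishing fraction of the elapsed time, so the bound passes to the running averages. Letting $\gamma$ and $\epsilon$ range over the rationals proves the inequality. The last claims follow from Section 2 and Theorem 3.1. □

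For an ergodic game, let $\mathcal E^*$ be the set of maximizers of $\min_i(y_i-\bar v_i)$ over $F$. It is convex, and it lies in $\mathcal E$ because $\mathcal E$ is nonempty. No point of $F$ is strictly better for every player than a point of $\mathcal E^*$.

**Theorem 4.3.** *If the game is ergodic and every player is a copy of ACo, the players' average payoff vector approaches $\mathcal E^*$ with probability 1.*

PROOF. *Recognition.* An automaton passes a handshake only if, while the players play $0$, its first nonzero action comes in round $t+1$. For each starting state of the machine, these probabilities sum to at most 1 over $t$, so they tend to 0. Hence eventually the unmarked agents are exactly the copies. The shuffles also bring the state into $C$ eventually.

*Starting states.* Under uniform play, the state is an irreducible Markov chain on $C$, with some period $p$. Every possible transition advances its cyclic class by one. For large $k$, $p$ divides both $\ell$ and $t$, so all blocks of an epoch start in the same class. Let $\nu$ be the stationary law conditioned on that class. Given everything before its shuffle, the starting state of a block has law within $O(e^{-c\ell})=o(1/k)$ of $\nu$, where $c>0$ depends on the machine.

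*Estimation.* Let $\bar b$ be the average of these conditional laws over the survey. By Azuma's inequality, except with probability $O(T^{-2})$, every block history has frequency within $h^{-1/3}$ of its probability under $\bar b$ and uniform play.

Under any profile, a history is at most $|A|^t$ times as likely as under uniform play. Sum the errors of the estimated conditional laws over the $t$ rounds. For every profile, the estimated game and the game from $\bar b$ then differ in total variation by at most
$$2t|A|^t(|A||O|)^t h^{-1/3}=o(1/k).$$
The same $o(1/k)$ bound holds with $\nu$ in place of $\bar b$.

*Cooperation.* The copies choose their block strategies without looking at the preceding shuffle. So Azuma's inequality gives, except with probability $O(T^{-2})$, that $\alpha_i\le\hat v_i+o(1/k)$ for all $i$, and that every cooperative batch averages $\hat y$ up to $o(1/k)$. The estimated game has a Nash equilibrium, so $\hat y_i\ge\hat v_i$ for all $i$. Hence, by the Borel–Cantelli lemma, no copy stops cooperating in a late epoch. The epoch average is then $\hat y+o(1)$.

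By Theorems 3.1 and 3.4, $\hat v_i\to\bar v_i$ and the estimated feasible set converges to $F$. So $\hat y$ approaches $\mathcal E^*$. Since $\mathcal E^*$ is convex, the running averages approach it too. □

For two-player zero-sum games, neither public actions nor knowledge of the stage game is needed.

**Corollary 4.4.** *Consider any ergodic two-player zero-sum game with signals. Suppose that Max knows only his own sets of actions, signals, and possible payoffs, and runs the bandit throughout every epoch. Then the lower limit of his average payoff is at least $g$ with probability 1, against every strategy of Min.*

PROOF. Theorem 3.1 supplies a block strategy with expected average at least $g-10\kappa/\ln t$ from every state. Repeat the bandit estimate of Theorem 4.2 with this strategy and the real payoffs, counting the hidden state as part of the past. □

## 5. Results

Our results are theoretical, so we examine the hypotheses of Theorem 3.1 on three examples.

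**Observed payoffs cannot be dropped.** Let the state be a bit, to which a public fair coin is added modulo 2 in each round. Max earns 1 for naming the state. The only dominion is the whole state set, so the game is ergodic. If payoffs are hidden, the average value is $1$ from a known state and $1/2$ from the uniform belief. The example also shows that ergodic transitions need not make beliefs forget the past.

**Ergodicity is the exact condition on transitions.** Suppose that Max and Min have disjoint dominions. Reveal the state, and pay 1 on Max's dominion and 0 elsewhere. The value is then 1 on one dominion and 0 on the other. So a transition law is ergodic *if and only if*, for all signals and all observed payoffs, the game has a uniform value independent of the initial distribution.

**A horizon of order $\lambda^{-(N-1)}$ can be necessary.** Take a line of $N$ states and $\lambda\le1/2$. From each state but the last, the game advances with probability $\lambda$ and otherwise returns to the first. The last state is absorbing and is the only one that pays 1. Every dominion contains it, and $g=1$. From the first state, the expected $t$-round average is at most $t\lambda^{N-1}$.

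## 6. Conclusion and Future Work

When payoffs are observed, the ergodicity test for fully observed games remains valid under every signal structure. This gives populations with hidden-state automata well-defined security values and equilibrium payoffs, and a single algorithm attains them.

The results have three limits. First, the guarantees of ACo are asymptotic, and it is not a practical algorithm. Second, convergence concerns average payoffs, as in the compatibility criterion of Powers and Shoham (2005). We do not claim that a profile of ACo agents is itself an equilibrium. Third, against a machine such as grim trigger, Theorem 4.2 secures what remains available after exploration, which can be less than what was available at the start.

We do not know whether the rate $1/\ln t$ in Theorem 3.1 can be improved to a power of $t$, or whether Theorem 3.4 extends to private monitoring.
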